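# On Saddle-Point Escape by Stochastic and Monte Carlo EM Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

The EM algorithm can stall at saddle points of the likelihood. Since 1985, a standard argument for simulating its E-step has been that the simulation noise carries the iterates away from them. Existing guarantees for this claim are asymptotic and rest on nondegeneracy conditions, while existing finite-time guarantees reach only first-order stationary points. For regular curved exponential families with bounded statistics, we prove that unmodified stochastic EM and Monte Carlo EM reach an $\epsilon$-second-order stationary point from any initial point in $\tilde O(\epsilon^{-2})$ iterations with $\tilde O(\epsilon^{-2})$ draws per iteration. No noise is injected, and no lower bound on the posterior variance is assumed. The draws may be biased or come from nonstationary Markov chains, and we determine the order of bias that can be tolerated. We also give a $d$-dimensional Gaussian mixture on which Monte Carlo EM maximizes the likelihood in $\mathrm{poly}(d)$ time, whereas exact EM needs at least $3^{d-1}$ iterations from every point of $[-1,1]^d$.

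## 1. Introduction

In a latent variable model, the likelihood is an integral over unobserved quantities such as cluster labels or hidden states. The EM algorithm (Dempster et al., 1977) seeks its maximum by alternating two steps. The E-step averages the complete-data log-likelihood over the posterior of the latent variables, and the M-step maximizes this average.

The E-step is often simulated. Stochastic EM (SEM) draws one value of each latent variable (Celeux & Diebolt, 1985). Monte Carlo EM (MCEM) averages several draws (Wei & Tanner, 1990), frequently obtained by Markov chain Monte Carlo (MCMC).

The limit points of exact EM are stationary points, which may be saddles (Wu, 1983). One of the original purposes of SEM was to overcome this weakness, and its ability to leave saddle points is regularly cited as an advantage (Celeux et al., 1996; Blömer et al., 2013). To our knowledge, two questions have remained open. Does the noise of the E-step alone escape saddle points in polynomial time? Can it be substantially faster than exact EM with random initialization?

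Three features put these algorithms outside the standard theory of saddle escape. They have no small step size. Their noise is dictated by the posterior and may vanish in many directions. Finally, their updates are biased, both because the M-step is nonlinear and because the sampler may not have converged.

We answer both questions affirmatively. Our starting point is an idea that Mu & Klabjan (2024) use for policy gradient methods, building on Vlaski & Sayed (2022): a bias of smaller order than the noise cannot prevent escape, because fourth-moment bounds keep the iterates close to a linearized sequence driven by the same noise. In MCEM with $N$ draws, the noise has order $N^{-1/2}$ and the bias has order $N^{-1}$, so $1/N$ can take the role of their step size. Their analysis assumes that the noise has a component in the direction of escape. For EM we prove this property from the missing information principle.

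**Related Work**

*Asymptotic Theory of Simulated EM.* Chan & Ledolter (1995) study MCEM near a local maximizer, and Fort & Moulines (2003) prove convergence to stationary points when the number of draws grows; see Neath (2013) for a survey. Nielsen (2000) studies the large-sample behavior of SEM. Closest to our work, Celeux & Diebolt (1992), Biscarat (1994) and Delyon et al. (1999) prove almost sure convergence to local maximizers for schemes with vanishing noise. These results use nondegeneracy conditions and do not bound the time to escape.

*Finite-Time Theory of Simulated EM.* Rates are known for incremental, two-timescale and stochastic approximation variants (Karimi et al., 2019; Karimi & Li, 2022; Dieuleveut et al., 2023), including variants with biased MCMC (Gruffaz et al., 2024). These rates concern first-order stationarity.

*Escaping Saddle Points.* Stochastic gradient methods escape saddles in polynomial time if isotropic noise is added (Ge et al., 2015; Jin et al., 2021), or if the noise is assumed to be correlated with the unstable directions (Daneshmand et al., 2018; Vlaski & Sayed, 2022; Mu & Klabjan, 2024). Appendix A gives a closer comparison.

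*Slow Escape without Noise.* Randomly initialized first-order EM avoids strict saddles asymptotically (Jin et al., 2016). Gradient descent, however, can take exponential time to pass a chain of saddles (Du et al., 2017), and our example realizes their mechanism in a likelihood. A recent preprint (arXiv:2612.34252) shows that EM for univariate mixtures can be exponentially slow because a saddle is only exponentially weakly unstable. In our example, the unstable curvature is bounded below by an absolute constant.

**Our Contributions**

- We give what is, to our knowledge, the first finite-time second-order guarantee for SEM and MCEM (Theorems 3.3 and 3.5). The bound for $\epsilon$-second-order stationarity exceeds the corresponding first-order bound only by logarithmic factors.
- We show that a sampler error of order $N^{-1/2}$ in total variation, with a small enough constant, is harmless. Any polynomially larger error can trap the algorithm for superpolynomial time (Proposition 3.6).
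- We extend the guarantee to unthinned output of reversible, uniformly ergodic Markov chains with arbitrary initial states (Theorem 4.3).
- We prove an exponential separation between exact EM and MCEM (Theorem 5.1).

Section 2 defines the model and the algorithm. Section 3 states the general theorem and applies it to independent draws. Section 4 treats Markov chains, and Section 5 gives the separation. All proofs are in the appendices.

## 2. Problem Formulation

### 2.1 Latent Variable Model

We use the curved exponential family model of Delyon et al. (1999) and Fort & Moulines (2003). Each observation $i\in\{1,\dots,n\}$ has a latent variable $z$ in a standard Borel space, a finite nonzero measure $\nu_i$ on that space, and a bounded statistic $S_i(z)\in\mathbb R^q$. The observed data are absorbed into $\nu_i$ and $S_i$. For $\theta\in\mathbb R^d$, the normalized log-likelihood is
$$\ell(\theta)=\frac1n\sum_{i=1}^n\log\int e^{L(S_i(z),\theta)}\,\nu_i(dz),\qquad L(s,\theta)=s^\top\phi(\theta)-\psi(\theta),$$
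where $\psi$ may include a penalty.

The posterior $\pi_{i,\theta}$ has $\nu_i$-density proportional to $e^{L(S_i(z),\theta)}$. Let
$$\bar s(\theta)=\frac1n\sum_i\mathbb E_{\pi_{i,\theta}}[S_i],\qquad \Sigma(\theta)=\frac1n\sum_i\mathrm{Cov}_{\pi_{i,\theta}}(S_i),\qquad \Gamma(\theta)=D\phi(\theta)^\top\Sigma(\theta)D\phi(\theta).$$
The matrix $\Gamma$ is the missing information. Derivatives of $L$ always refer to its second argument. Differentiating under the integral gives $D\bar s=\Sigma\,D\phi$, together with the identities of Fisher and Louis (1982):
$$\nabla\ell(\theta)=\nabla L(\bar s(\theta),\theta),\qquad \nabla^2\ell(\theta)=\Gamma(\theta)+\nabla^2L(\bar s(\theta),\theta).\tag{1}$$

### 2.2 Monte Carlo EM Algorithm

Let $\hat\theta(s)=\arg\max_\theta L(s,\theta)$. Exact EM iterates the map $M(\theta)=\hat\theta(\bar s(\theta))$.

> **Algorithm 1: Monte Carlo EM**
>
> **Input:** initial parameter $\theta_0$, number $m$ of draws per observation.
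>
> **For** $t=0,1,2,\dots$:
> 1. For each $i$, draw $z_{i,1},\dots,z_{i,m}$ exactly or approximately from $\pi_{i,\theta_t}$.
> 2. Set $\hat s_{t+1}=\frac1{nm}\sum_{i,k}S_i(z_{i,k})$.
> 3. Set $\theta_{t+1}=\hat\theta(\hat s_{t+1})$.

SEM is the case $m=1$. We write
$$N=nm,\qquad \mu=1/N,\qquad \Lambda=\log(eN).$$
Let $\mathcal F_t$ contain all randomness up to the computation of $\theta_t$. The error of the E-step is $e_{t+1}=\hat s_{t+1}-\bar s(\theta_t)$. We split the parameter update as
$$\theta_{t+1}=M(\theta_t)+\xi_{t+1}+b_{t+1},\tag{2}$$
with noise $\xi_{t+1}=\theta_{t+1}-\mathbb E[\theta_{t+1}\mid\mathcal F_t]$ and bias $b_{t+1}=\mathbb E[\theta_{t+1}\mid\mathcal F_t]-M(\theta_t)$. The bias is generally nonzero even for exact draws.

### 2.3 Second-Order Stationary Points

**Definition 2.1.** A point $\theta$ is an $(\epsilon,\omega)$-second-order stationary point, or $(\epsilon,\omega)$-SOSP, if $\|\nabla\ell(\theta)\|\le\epsilon$ and $\lambda_{\max}(\nabla^2\ell(\theta))\le\omega$. An $\epsilon$-SOSP is an $(\epsilon,\sqrt\epsilon)$-SOSP.

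Throughout, $\|\cdot\|$ is the Euclidean or operator norm. The index $U$ is uniform on $\{0,\dots,T-1\}$ and independent of the algorithm.

## 3. Second-Order Convergence of Stochastic and Monte Carlo EM

### 3.1 Assumptions

**Assumption 3.1.** There are compact convex sets $\mathcal S\subset\mathbb R^q$ and $\Theta\subset\mathbb R^d$, with $\theta_0\in\Theta$, and a constant $K\ge2$ such that:

1. Every $S_i$ takes values in $\mathcal S$, and $\|s\|\le K$ on $\mathcal S$.
2. The functions $\phi,\psi$ are $C^2$ near $\Theta$. On $\Theta$, their first and second derivatives are bounded by $K$, and their second derivatives are $K$-Lipschitz.
3. For every $s\in\mathcal S$, the point $\hat\theta(s)$ lies in the interior of $\Theta$, and
$$L(s,\hat\theta(s))-L(s,\theta)\ge\|\theta-\hat\theta(s)\|^2/K\qquad\text{for all }\theta\in\Theta.\tag{3}$$

Suppose the statistics are bounded, $\phi,\psi$ are $C^3$ on an open convex domain, and the M-step has a unique nondegenerate solution that is continuous on $\mathcal S$. Then the assumption holds for some $K$ by compactness. Examples include Gaussian mixtures, latent class models and finite hidden Markov models with conjugate penalties. The matrix $\Sigma$ may be singular, and the stationary points of $\ell$ need not be isolated.

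We write $C$ for a positive quantity that may change from line to line and is bounded by an absolute power of $K$. Thus $d$, $q$ and $n$ enter $C$ only through $K$.

**Lemma 3.2.** *Under Assumption 3.1, define*
$$I(\theta)=-\nabla^2L(\bar s(\theta),M(\theta)),\qquad B(\theta)=I(\theta)^{-1}D\phi(M(\theta))^\top,$$
$$A(\theta)=B(\theta)\Sigma(\theta)D\phi(\theta),\qquad V(\theta)=B(\theta)\Sigma(\theta)B(\theta)^\top.$$
*Then for all $\theta,\theta'\in\Theta$ and $s\in\mathcal S$:*

1. *We have $\mathrm{Id}/C\preceq I(\theta)\preceq C\,\mathrm{Id}$. The maps $B,A,V$ are bounded by $C$, and $\hat\theta,B,A,V$ are $C$-Lipschitz.*
2. *The M-step and the EM map satisfy*
$$\|\hat\theta(s)-M(\theta)-B(\theta)(s-\bar s(\theta))\|\le C\|s-\bar s(\theta)\|^2,\tag{4}$$
$$\|M(\theta')-M(\theta)-A(\theta)(\theta'-\theta)\|\le C\|\theta'-\theta\|^2.\tag{5}$$
3. *Both $\|\nabla\ell(\theta)\|$ and $\|\nabla^2\ell(\theta)-\Gamma(\theta)+I(\theta)\|$ are at most $C\|M(\theta)-\theta\|$. Also $|\ell(\theta)-\ell(\theta')|\le C$.*

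*Proof.* See Appendix B.3.

The lemma shows why the noise needs no separate assumption. At a stationary point, $\nabla^2\ell=\Gamma-I$, so in every direction of positive curvature the missing information $\Gamma$ exceeds the complete information $I$. The same matrix $\Gamma$ determines the variance of the simulated score. The noise is therefore large in the unstable directions, however weak the instability is.

### 3.2 Main Result

The general theorem uses three conditional moment bounds on the E-step:
$$\mathbb E[\|e_{t+1}\|^4\mid\mathcal F_t]\le K^4\mu^2,\tag{6}$$
$$\|\mathbb E[e_{t+1}\mid\mathcal F_t]\|\le\beta,\tag{7}$$
$$\mathrm{Cov}(e_{t+1}\mid\mathcal F_t)\succeq\mu\big(\Sigma(\theta_t)/K-K\sqrt\mu\,\mathrm{Id}\big).\tag{8}$$
Condition (8) only compares the sampler with independent exact draws, whose covariance is $\mu\Sigma(\theta_t)$. We verify all three conditions for each sampler considered below.

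**Theorem 3.3.** *There is a constant $C$, polynomial in $K$, with the following property. Let $\epsilon>0$ and $\omega\in(0,1]$. Suppose that Assumption 3.1 holds, and that (6)–(8) hold almost surely for all $t$ with*
$$\beta\le K\mu+\sqrt{\mu\omega}/C.$$
*Then for every $\theta_0\in\Theta$ and $T\ge1$,*
$$\mathbb P\big(\theta_U\text{ is not an }(\epsilon,\omega)\text{-SOSP}\big)\le C\Big(\frac1T+\frac1N\Big)\Big(\frac1{\epsilon^2}+\frac{\Lambda^4}{\omega^4}\Big).\tag{9}$$

*Proof.* See Appendix B.

**Corollary 3.4.** *Let $\epsilon,\delta\in(0,1)$, and suppose the hypotheses of Theorem 3.3 hold with $\omega=\sqrt\epsilon$.*

1. *If $\min\{N,T\}\ge C\Lambda^4/(\delta\epsilon^2)$, then $\theta_U$ is an $\epsilon$-SOSP with probability at least $1-\delta$.*
2. *If $N\ge C\Lambda^4/\epsilon^2$, then with probability at least $1-\delta$ the algorithm visits an $\epsilon$-SOSP within $C\Lambda^4\epsilon^{-2}\log(2/\delta)$ iterations.*

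*Proof.* The first statement is immediate from (9). For the second, apply (9) conditionally to consecutive blocks of $\lceil C\Lambda^4\epsilon^{-2}\rceil$ iterations. Given the past, each block contains an $\epsilon$-SOSP with probability at least $1/2$. ∎

We now specialize to independent draws.

**Theorem 3.5.** *Suppose Assumption 3.1 holds, and let $\epsilon>0$ and $\omega\in(0,1]$. Suppose that, given $\mathcal F_t$, the draws $z_{i,k}$ are independent and their laws are within total variation distance $\eta$ of $\pi_{i,\theta_t}$. If*
$$\eta\le\frac1N+\frac1C\sqrt{\frac\omega N},$$
*then the conclusions of Theorem 3.3 and Corollary 3.4 hold.*

*Proof.* See Appendix C.1.

For example, run the original SEM algorithm for $T=n$ iterations with $K$ fixed. With probability $0.99$, a random iterate has gradient norm $O(n^{-1/2})$ and largest Hessian eigenvalue $O(n^{-1/4}\log n)$.

The exponent $1/2$ in the tolerance for $\eta$ cannot be improved.

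**Proposition 3.6.** *There is a one-dimensional model satisfying Assumption 3.1 with $K=4$ that has the following property. For every $\eta\in(0,1/4]$, some sampler with independent draws and total variation error at most $\eta$ yields, from $\theta_0=0$,*
$$\mathbb P\big(\ell''(\theta_t)>1/4\text{ for all }t\le T\big)\ge1-2Te^{-N\eta^2/2}.$$

*Proof.* See Appendix C.2.

With a sampler of fixed accuracy, increasing the number of draws can thus make escape exponentially slower.

## 4. Second-Order Convergence of EM with an MCMC E-Step

### 4.1 Moments of the E-Step on Nonstationary Markov Chains

The posterior changes after every M-step, so the chains cannot be assumed to start at equilibrium. Mu & Klabjan (2024) meet the same issue in the inner loop of an actor-critic method, where an upper bound on the error suffices. Here the chains also supply the noise that drives the escape, so we need a lower bound on their variance as well.

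#### 4.1.1 Setup

At iteration $t$, we run one chain per observation, with kernel $P_{i,\theta_t}$. Its initial state may be any $\mathcal F_t$-measurable point, such as its last state in the previous iteration. The chains are independent given $\mathcal F_t$. Each discards $H$ steps and supplies its next $m$ states to Algorithm 1.

#### 4.1.2 Assumptions

**Assumption 4.1.** Each $P_{i,\theta}$ is reversible with respect to $\pi_{i,\theta}$. There is an integer $1\le t_{\rm mix}\le K$ such that, for all $i$ and $\theta\in\Theta$,
$$\sup_{z,z'}d_{TV}\big(P_{i,\theta}^{t_{\rm mix}}(z,\cdot),P_{i,\theta}^{t_{\rm mix}}(z',\cdot)\big)\le1/2.$$

Metropolis–Hastings and random-scan Gibbs kernels are reversible. No continuity of the kernel in $\theta$ is required.

#### 4.1.3 Moment Bounds

**Lemma 4.2.** *Suppose Assumptions 3.1 and 4.1 hold and $H\ge t_{\rm mix}\log_2n$. Then*
$$\mathbb E[\|e_{t+1}\|^4\mid\mathcal F_t]\le C\mu^2,\qquad\|\mathbb E[e_{t+1}\mid\mathcal F_t]\|\le C\mu,$$
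$$\mathrm{Cov}(e_{t+1}\mid\mathcal F_t)\succeq\frac{\mu}{4t_{\rm mix}}\Sigma(\theta_t)-C\mu^2\,\mathrm{Id}.$$

*Proof.* See Appendix D.

### 4.2 Main Result

**Theorem 4.3.** *Under the hypotheses of Lemma 4.2, the conclusions of Theorem 3.3 and Corollary 3.4 hold for all $\epsilon>0$ and $\omega\in(0,1]$.*

*Proof.* After replacing $K$ by a fixed power of itself, Lemma 4.2 gives (6)–(8) with $\beta=K\mu$. Apply Theorem 3.3. ∎

The burn-in $H$ does not depend on the target accuracy. For a single chain, where $n=1$, no burn-in is needed.

## 5. An Exponential Separation between Exact and Monte Carlo EM

Let $a=256$. Let $\mathcal Z$ consist of the vectors $z\in\{-1,0,1\}^d$ whose nonzero coordinates form an initial segment, and write $k(z)$ for the length of that segment.

Consider the Gaussian location mixture in which $z\in\mathcal Z$ has prior weight proportional to $(e^{a/2}/a)^{k(z)}$ and $y\mid z\sim\mathcal N(\theta-az,\,a\,\mathrm{Id})$. For the single observation $y=0$, the log-likelihood is, up to a constant,
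$$\ell(\theta)=\log\sum_{z\in\mathcal Z}a^{-k(z)}e^{\theta^\top z}-\frac{\|\theta\|^2}{2a}.\tag{10}$$
An exact E-step and an exact posterior draw each take $O(d)$ operations. Let $\ell^*=\max\ell$.

**Theorem 5.1.** *For the model (10) with $d\ge2$:*

1. *If $\epsilon\le2^{-10}$, every $(\epsilon,2^{-10})$-SOSP satisfies $\ell^*-\ell(\theta)\le256\,\epsilon^2$.*
2. *From every $\theta_0\in[-1,1]^d$, exact EM satisfies $\ell^*-\ell(\theta_t)\ge100$ for all $t<3^{d-1}$.*
3. *For $\epsilon,\delta\in(0,1)$ and every $\theta_0\in[-1,1]^d$, Algorithm 1 with independent exact draws and $m=T=\mathrm{poly}(d,1/\epsilon,1/\delta)$ satisfies $\ell^*-\ell(\theta_U)\le\epsilon$ with probability at least $1-\delta$.*

*Proof.* See Appendix E.

Since the second statement holds at every point of the cube, random restarts within the cube do not help exact EM.

## 6. Conclusion

The noise of a simulated E-step suffices to escape saddle points in polynomial time. This remains true under the bias of the M-step and of nonstationary sampling, and the gain over exact EM can be exponential in the dimension.

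Our analysis requires bounded statistics and an exact M-step. We do not claim that the total number of draws is optimal among all algorithms. Unbounded statistics, nonreversible chains and stochastic approximation EM are natural next cases.

## Impact Statement

This is a theoretical study of established estimation algorithms. We see no specific societal risk arising from it.

## Appendix A. Additional Discussion of Related Work

By Fisher's identity, posterior draws also give stochastic gradients of $\ell$, so one could replace EM by a stochastic gradient method. These gradients need not be Lipschitz sample by sample, because the sampling law depends on $\theta$. The applicable bound of Jin et al. (2021) is then $\tilde O(d\epsilon^{-4})$, with added Gaussian noise. Mu & Klabjan (2024) allow bias and obtain $\tilde O(\epsilon^{-6.5})$ iterations for policy gradient, assuming a Lipschitz noise covariance that is bounded below on the unstable subspace. For fixed $K$ and $n=O(\epsilon^{-2})$, Corollary 3.4 uses $\tilde O(\epsilon^{-4})$ draws with neither added noise nor such an assumption.

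From Mu & Klabjan (2024) and Vlaski & Sayed (2022) we take the partition into large-gradient, saddle and second-order stationary regions, and the fourth-moment comparison with a linearized sequence. They linearize at a fixed point of the parameter space. We linearize along the exact EM trajectory, so that its deterministic drift contributes no Taylor error.

It is classical that the missing information governs both the Jacobian of EM (Dempster et al., 1977) and the noise of SEM (Nielsen, 2000). Daneshmand et al. (2018) prove a relation between noise and curvature for learning half-spaces. We use the classical identities to obtain a noise lower bound at every approximate saddle of every model satisfying Assumption 3.1.

## Appendix B. Proof of Theorem 3.3

### B.1 Key Lemmas and Proof Sketch

The likelihood is bounded, which limits the total squared movement of the iterates (Lemma B.3). Every visit to a saddle forces some movement shortly afterwards (Lemma B.4). Comparing the two bounds shows that such visits are rare.

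We write $\|X\|_{L^p}$ for the $L^p$ norm of the length of a random vector $X$. Lemmas B.2–B.4 assume Assumption 3.1 and (6)–(8).

**Lemma B.1.** *In a finite-dimensional inner product space, let $X$ be $\mathcal F$-measurable and let $\mathbb E[Y\mid\mathcal F]=0$. Then*
$$\|X+Y\|_{L^4}^2\le\|X\|_{L^4}^2+4\|Y\|_{L^4}^2.$$
*In particular, martingale differences satisfy $\|\sum_kY_k\|_{L^4}^2\le4\sum_k\|Y_k\|_{L^4}^2$.*

*Proof.* Expanding the square of $\|x+y\|^2$ gives
$$\|x+y\|^4\le\|x\|^4+4\|x\|^2\langle x,y\rangle+8\|x\|^2\|y\|^2+3\|y\|^4.$$
At $(X,Y)$ the second term has mean zero. By Cauchy–Schwarz, the expectation of the remaining terms is at most $(\|X\|_{L^4}^2+4\|Y\|_{L^4}^2)^2$. ∎

**Lemma B.2.** *The noise and bias in (2) satisfy*
$$\mathbb E[\|\xi_{t+1}\|^4\mid\mathcal F_t]\le C\mu^2,\qquad\|b_{t+1}\|\le C(\beta+\mu),$$
$$\mathbb E[\xi_{t+1}\xi_{t+1}^\top\mid\mathcal F_t]\succeq\mu\big(V(\theta_t)/C-C\sqrt\mu\,\mathrm{Id}\big).$$

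**Lemma B.3.** *For every $T\ge1$,*
$$\sum_{t<T}\mathbb E\big[\|\theta_{t+1}-\theta_t\|^2+\|M(\theta_t)-\theta_t\|^2\big]\le C(1+T\mu).$$

**Lemma B.4.** *There is $\kappa\in(0,1/2]$, with $1/\kappa$ polynomial in $K$, such that the following holds. Let $\omega\in(0,1]$ and $R=\kappa\omega/\Lambda$. Suppose $\mu\le\kappa^2R^4$ and $\beta\le K\mu+\kappa\sqrt{\mu\omega}$. Define*
$$\mathcal H=\{\theta\in\Theta:\|M(\theta)-\theta\|\le R,\ \lambda_{\max}(\nabla^2\ell(\theta))\ge\omega\}.$$
*On the event $\{\theta_t\in\mathcal H\}$,*
$$\mathbb E\Big[\max_{0\le j\le1/R}\|\theta_{t+j}-\theta_t\|^2\,\Big|\,\mathcal F_t\Big]\ge R^2/C.$$

### B.2 Proof of Theorem 3.3

Take $\kappa$ and $R$ from Lemma B.4, and take the constant in the theorem to be at least $\kappa^{-6}$. If $\mu>\kappa^2R^4=\kappa^6\omega^4/\Lambda^4$, the right side of (9) exceeds one. We may therefore assume that Lemma B.4 applies.

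Let $C_*$ be the constant in part 3 of Lemma 3.2, and define
$$\mathcal G=\{\theta\in\Theta:\|M(\theta)-\theta\|>\min(R,\epsilon/C_*)\}.$$
Every point of $\Theta$ outside $\mathcal G\cup\mathcal H$ is an $(\epsilon,\omega)$-SOSP. Markov's inequality and Lemma B.3 give
$$\sum_{t<T}\mathbb P(\theta_t\in\mathcal G)\le C(1+T\mu)(R^{-2}+\epsilon^{-2}).$$

Let $\bar J=\lfloor1/R\rfloor$. By Cauchy–Schwarz,
$$\max_{j\le\bar J}\|\theta_{t+j}-\theta_t\|^2\le\bar J\sum_{j<\bar J}\|\theta_{t+j+1}-\theta_{t+j}\|^2.$$
When we sum over $t<T$, each increment appears at most $\bar J$ times. Lemmas B.3 and B.4 therefore give
$$\frac{R^2}C\sum_{t<T}\mathbb P(\theta_t\in\mathcal H)\le C\bar J^2\big(1+(T+\bar J)\mu\big)\le CR^{-2}(1+T\mu),$$
where we used $\bar J\mu\le1$. Adding the bounds for $\mathcal G$ and $\mathcal H$ and dividing by $T$ proves (9). ∎

### B.3 Proof of Lemma 3.2

The derivatives $\nabla L$ and $\nabla^2L$ are bounded by $C$ and $C$-Lipschitz on $\mathcal S\times\Theta$. Write $\theta_s=\hat\theta(s)$. Since this point is interior, $\nabla L(s,\theta_s)=0$, and (3) gives
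$$I_s:=-\nabla^2L(s,\theta_s)\succeq(2/K)\,\mathrm{Id}.$$
Adding (3) at $(s,\theta_{s'})$ and at $(s',\theta_s)$ yields
$$\tfrac2K\|\theta_s-\theta_{s'}\|^2\le(s-s')^\top(\phi(\theta_s)-\phi(\theta_{s'}))\le K\|s-s'\|\,\|\theta_s-\theta_{s'}\|.$$
Hence $\hat\theta$ is $C$-Lipschitz. Subtracting the two first-order conditions gives
$$0=D\phi(\theta_{s'})^\top(s'-s)+\nabla L(s,\theta_{s'})-\nabla L(s,\theta_s).$$
The right side differs from $D\phi(\theta_s)^\top(s'-s)-I_s(\theta_{s'}-\theta_s)$ by at most $C\|s'-s\|^2$. Multiplying by $I_s^{-1}$ and taking $s=\bar s(\theta)$ proves (4).

For unit vectors $y,h$, the derivative of $y^\top\Sigma y$ in direction $h$ is
$$\frac1n\sum_i\mathbb E_{\pi_{i,\theta}}\big[(y^\top\tilde S_i)^2\,\tilde S_i^\top D\phi\,h\big],$$
where $\tilde S_i$ is the centered statistic. Its absolute value is at most $8K^4$. Thus $\Sigma$ and $D\bar s=\Sigma D\phi$ are bounded by $C$ and $C$-Lipschitz. Part 1 follows by taking compositions, products and inverses. Substituting $s=\bar s(\theta')$ in (4) and expanding $\bar s$ to first order proves (5).

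The first two bounds of part 3 follow from (1), the identity $\nabla L(\bar s(\theta),M(\theta))=0$, and the Lipschitz continuity of $\nabla L$ and $\nabla^2L$. Finally, (3) and $\|\nabla L\|\le C$ imply $\operatorname{diam}\Theta\le C$. Since $\|\nabla\ell\|\le C$, the last bound follows. ∎

### B.4 Proof of Lemma B.2

All moments are conditional on $\mathcal F_t$, and we omit time indices on $e$, $\xi$ and $b$. Since $\hat\theta$ is Lipschitz, $\|\xi+b\|\le C\|e\|$. Together with (6), this gives the fourth-moment bound.

By (4), we have $\xi+b=B(\theta_t)e+g$ with $\|g\|\le C\|e\|^2$. Taking means gives $\|b\|\le C(\beta+\mu)$. For a unit vector $y$,
$$\mathrm{Var}(y^\top B(\theta_t)e)\le2\,\mathrm{Var}(y^\top\xi)+2\,\mathbb E\|g\|^2\le2\,\mathrm{Var}(y^\top\xi)+C\mu^2.$$
By (8), the left side is at least $\mu(y^\top V(\theta_t)y/K-C\sqrt\mu)$. Rearranging proves the covariance bound. ∎

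### B.5 Proof of Lemma B.3

Jensen's inequality gives the usual EM bound
$$\ell(\theta')-\ell(\theta)\ge L(\bar s(\theta),\theta')-L(\bar s(\theta),\theta).$$
Substituting $\bar s(\theta_t)=\hat s_{t+1}-e_{t+1}$ and applying (3) at $\hat s_{t+1}$, we obtain
$$\begin{aligned}\ell(\theta_{t+1})-\ell(\theta_t)&\ge\frac{\|\theta_{t+1}-\theta_t\|^2}K-K\|e_{t+1}\|\,\|\theta_{t+1}-\theta_t\|\\&\ge\frac{\|\theta_{t+1}-\theta_t\|^2}{2K}-\frac{K^3}2\|e_{t+1}\|^2.\end{aligned}$$
Sum over $t$, using $\mathbb E\|e_{t+1}\|^2\le K^2\mu$ and $\ell(\theta_T)-\ell(\theta_0)\le C$. This bounds the sum of squared increments. The other sum is then bounded using $\|M(\theta_t)-\theta_t\|\le\|\theta_{t+1}-\theta_t\|+C\|e_{t+1}\|$. ∎

### B.6 Proof of Lemma B.4

Condition on $\mathcal F_t$ and relabel time so that $t=0$. Until the last line of the proof, no constant depends on $\kappa$. We require $\kappa\le1/C$ for finitely many such constants, so $1/\kappa$ can be chosen polynomial in $K$.

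*Step 1: Identify the unstable direction and its noise.*

Let $I_0=I(\theta_0)$ and $\Gamma_0=\Gamma(\theta_0)$. We use the inner product $\langle x,y\rangle=x^\top I_0y$ and write $|\cdot|$ for its vector and operator norms. These are within a factor $C$ of the Euclidean norms. In this proof, $L^p$ norms refer to $|\cdot|$.

The operator $A_*=I_0^{-1}\Gamma_0$ is self-adjoint and positive semidefinite in this inner product. Let $\alpha=1+w=|A_*|$ be its largest eigenvalue, with eigenvector $v$ normalized so that $|v|=1$. By part 3 of Lemma 3.2, some Euclidean unit vector $y$ satisfies
$$y^\top\Gamma_0y\ge y^\top I_0y+\omega-CR\ge y^\top I_0y+\omega/2.$$
Hence
$$\omega/C\le w\le C.\tag{11}$$

Since $\|M(\theta_0)-\theta_0\|\le R$, we have $\|B(\theta_0)-I_0^{-1}D\phi(\theta_0)^\top\|\le CR$. Therefore, for $\theta\in\Theta$ with $|\theta-\theta_0|\le R$,
$$|A(\theta)-A_*|\le CR,\qquad\|I_0V(\theta)I_0-\Gamma_0\|\le CR.\tag{12}$$

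If $|u-v|\le1/2$, then
$$u^\top\Gamma_0u=\langle u,A_*u\rangle\ge\alpha\langle u,v\rangle^2\ge1/4.$$
Combine this with (12), Lemma B.2 and $\sqrt\mu\le R\le\kappa$. For small $\kappa$ we obtain
$$\mathbb E[\langle u,\xi_{j+1}\rangle^2\mid\mathcal F_j]\ge\mu/C\quad\text{whenever }|u-v|\le\tfrac12\text{ and }|\theta_j-\theta_0|\le R.\tag{13}$$

*Step 2: Choose the horizon.*

Set $\sigma_j=\alpha^j\sqrt{\mu/w}$. The hypothesis $\mu\le\kappa^2R^4$ and (11) give
$$\sigma_0\le C\kappa R^2/\sqrt\omega\le C\kappa^2R\le\kappa R/(2\alpha).$$
Let $J$ be the largest integer with $\sigma_J\le\kappa R$, and put $\sigma=\sigma_J$. Then
$$\kappa R/\alpha<\sigma\le\kappa R,\qquad2\le\alpha^J\le\mu^{-1/2}.\tag{14}$$
Because $\log\alpha\ge w/\alpha\ge\omega/C$, it follows that $J\le C\Lambda/\omega$. Thus
$$RJ\le C\kappa\le1.\tag{15}$$
Since $\mu\le\kappa^2\omega$, Lemma B.2 and the hypothesis on $\beta$ also give
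$$|b_{j+1}|\le C\kappa\sqrt{\mu\omega}\le C\kappa w\sigma_0.\tag{16}$$

*Step 3: Compare with the exact EM trajectory.*

Let $r=\kappa^2R$, let $\tau=\min\{j:|\theta_j-\theta_0|>r\}$, and put $p=\mathbb P(\tau\le J)$. We will show that $p\ge1/C$, and may assume $p\le1/2$.

Let $\bar\theta_j=M^j(\theta_0)$ and $A_j=A(\bar\theta_j)$. Both are deterministic. Define
$$g_j=M(\theta_j)-M(\bar\theta_j)-A_j(\theta_j-\bar\theta_j),$$
$$X_0=0,\qquad X_{j+1}=A_jX_j+\mathbf 1_{\{j<\tau\}}(g_j+b_{j+1}+\xi_{j+1}).\tag{17}$$
By (2), $X_j=\theta_j-\bar\theta_j$ for $j\le\tau$. By (5), $\mathbf 1_{\{j<\tau\}}|g_j|\le C|X_j|^2$.

We claim that for all $k\le J$,
$$|\bar\theta_k-\theta_0|\le R,\qquad\gamma_k:=\|X_k\|_{L^4}\le C\sigma_k.\tag{18}$$
Both bounds are trivial at $k=0$. Suppose the first holds at all $j<k$. For such $j$ we have $|X_j|\le2R$ on $\{j<\tau\}$. By (12), there is a constant $C_0$, independent of $j$ and $k$, such that with $\bar\alpha=\alpha+C_0R$,
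$$|A_j-A_*|\le C_0R,\qquad|A_jX_j+\mathbf 1_{\{j<\tau\}}g_j|\le\bar\alpha|X_j|.$$
By (15), for small $\kappa$,
$$\bar\alpha^i\le\alpha^ie^{C_0RJ}\le\tfrac32\alpha^i\qquad\text{for all }i\le J.\tag{19}$$

Every term on the right of (17) other than $\xi_{j+1}$ is $\mathcal F_j$-measurable. Lemmas B.1 and B.2, the bound (16), and $\mu=w\sigma_0^2$ give
$$\gamma_{j+1}^2\le(\bar\alpha\gamma_j+C\kappa w\sigma_0)^2+Cw\sigma_0^2\qquad(j<k).$$
We iterate this using $\sqrt{(x+y)^2+c}\le x+\sqrt{y^2+c}$ for $x,y,c\ge0$. Since $\bar\alpha-1\ge w$, the result is
$$\gamma_k\le C\kappa w\sigma_0\sum_{i<k}\bar\alpha^i+\Big(Cw\sigma_0^2\sum_{i<k}\bar\alpha^{2i}\Big)^{1/2}\le C\bar\alpha^k\sigma_0\le C\sigma_k,$$
with a constant independent of $k$.

In particular, $\gamma_k\le C\kappa R\le R/4$, so $\mathbb P(|X_k|>R/2)\le1/16$. Since $\mathbb P(\tau>J)\ge1/2$, the events $\{|X_k|\le R/2\}$ and $\{\tau>J\}$ intersect. On their intersection,
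$$|\bar\theta_k-\theta_0|\le|X_k|+|\theta_k-\theta_0|\le R/2+r\le R.$$
The left side is deterministic, so this completes the induction and proves (18).

*Step 4: Show that the noise dominates the bias and the Taylor error.*

For $j<J$, let $Q_j=A_{J-1}\cdots A_{j+1}$. This product has $k_j=J-1-j$ factors, and the empty product is the identity. Expanding each factor around $A_*$ and using (19) gives
$$|Q_j-A_*^{k_j}|\le\bar\alpha^{k_j}-\alpha^{k_j}\le\tfrac12\alpha^{k_j}.$$
Let $Q_j^*$ denote the adjoint. The deterministic vectors $u_j=\alpha^{-k_j}Q_j^*v$ then satisfy $|u_j-v|\le1/2$.

Unrolling (17), we write $Y:=\langle v,X_J\rangle=Z+W$, where
$$Z=\sum_{j<J}\alpha^{k_j}\mathbf 1_{\{j<\tau\}}\langle u_j,\xi_{j+1}\rangle,\qquad W=\sum_{j<J}\alpha^{k_j}\mathbf 1_{\{j<\tau\}}\langle u_j,g_j+b_{j+1}\rangle.$$
The terms of $Z$ are martingale differences. By (13), (14) and $\mathbb P(j<\tau)\ge1/2$,
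$$\mathrm{Var}(Z)\ge\frac\mu C\cdot\frac{\alpha^{2J}-1}{\alpha^2-1}\ge\frac{\sigma^2}C.$$
For $W$, the bounds (16) and (18) give
$$\|W\|_{L^2}\le C\sum_{j<J}\alpha^{k_j}(\sigma_j^2+\kappa w\sigma_0)\le C\Big(\frac{\sigma^2}w+\kappa\sigma\Big)\le C\kappa\sigma.$$
The last inequality uses $\sigma\le\kappa R\le C\kappa w$. Hence, for small $\kappa$, there is a constant $C_1$ such that
$$\mathrm{Var}(Y)\ge\sigma^2/C_1^2,\qquad\|Y\|_{L^4}\le C_1\sigma.\tag{20}$$

*Step 5: Convert variance into escape.*

On $\{\tau>J\}$, the variable $Y$ is within $r$ of the constant $\langle v,\theta_0-\bar\theta_J\rangle$. Let $(Y',\tau')$ be an independent copy of $(Y,\tau)$. Split according to whether both $\tau$ and $\tau'$ exceed $J$, and apply Cauchy–Schwarz on the complement. With (20), this gives
$$\frac{2\sigma^2}{C_1^2}\le\mathbb E(Y-Y')^2\le4r^2+4C_1^2\sigma^2\sqrt{2p}.$$
By (14), $r\le\kappa\alpha\sigma\le\sigma/(2C_1)$ for small $\kappa$. It follows that $p\ge1/(32C_1^8)$.

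Since $J\le1/R$, the expectation in the lemma is at least $pr^2/C\ge\kappa^4R^2/C$. Absorbing $\kappa^{-4}$ into $C$ completes the proof. ∎

## Appendix C. Noise and Bias Bounds for Independent Draws

### C.1 Proof of Theorem 3.5

Condition on $\mathcal F_t$. We may assume $C\ge1$, so that $\eta\le2\sqrt\mu$.

Since $\|S_i\|\le K$, we have $\|\mathbb Ee_{t+1}\|\le2K\eta$. The centered error is a sum of $N$ independent centered vectors, each of norm at most $2K/N$. Lemma B.1 therefore gives
$$\|e_{t+1}\|_{L^4}\le4K\sqrt\mu+2K\eta\le8K\sqrt\mu.$$

Let $y$ be a unit vector and $f=y^\top S_i$. A change of law by $\eta$ in total variation changes $\mathbb Ef^2$ by at most $K^2\eta$, and $(\mathbb Ef)^2$ by at most $4K^2\eta$. Summing the variances of the draws gives
$$\mathrm{Cov}(e_{t+1})\succeq\mu\big(\Sigma(\theta_t)-5K^2\eta\,\mathrm{Id}\big)\succeq\mu\big(\Sigma(\theta_t)-10K^2\sqrt\mu\,\mathrm{Id}\big).$$

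Thus (6)–(8) hold with $10K^2$ in place of $K$ and with $\beta=2K\eta$. For a large enough $C$ in the hypothesis on $\eta$, this value of $\beta$ satisfies the condition of Theorem 3.3. ∎

### C.2 Proof of Proposition 3.6

For every $i$, let $\nu_i$ be uniform on $\{-1,1\}$ and $S_i(z)=z$. Take $\phi(\theta)=\theta$, $\psi(\theta)=\theta^2/4$, $\mathcal S=[-1,1]$ and $\Theta=[-3,3]$. Then $\hat\theta(s)=2s$, and Assumption 3.1 holds with $K=4$. Moreover,
$$\ell''(\theta)=\operatorname{sech}^2\theta-\tfrac12>\tfrac14\qquad\text{for }|\theta|\le\tfrac12.$$

Let the sampler return a fair sign when $|\theta|\le2\eta$, and an exact draw otherwise. The posterior mean is $\tanh\theta$, so in the first case the total variation error is $|\tanh\theta|/2\le\eta$.

If $|\theta_t|\le2\eta$, then $\theta_{t+1}$ is twice the mean of $N$ fair signs. By Hoeffding's inequality, $|\theta_{t+1}|>2\eta$ has conditional probability at most $2e^{-N\eta^2/2}$. A union bound over the first exit time completes the proof. ∎

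## Appendix D. Proof of Lemma 4.2

Condition on $\mathcal F_t$. We first consider a single chain $z_0,z_1,\dots$ with kernel $P$, stationary law $\pi$ and statistic $S$. Put
$$\rho=2^{-1/t_{\rm mix}},\qquad G=\sum_{k=H+1}^{H+m}(S(z_k)-\pi S).$$
Then $1-\rho\ge1/(2t_{\rm mix})$ and $\rho^H\le1/n$. Writing $\operatorname{osc}g=\sup g-\inf g$, Assumption 4.1 implies that for bounded $g$,
$$\|P^kg-\pi g\|_\infty\le2\rho^k\operatorname{osc}g.\tag{21}$$
Fix a unit vector $y$ and let $f=y^\top(S-\pi S)$. Then $\|f\|_\infty\le2K$ and $\|P^kf\|_\infty\le4K\rho^k$.

*Step 1: Mean and fourth moment.*

Summing the last bound over $k>H$ and maximizing over $y$ gives $\|\mathbb EG\|\le C/n$.

The function $h=\sum_{k\ge0}P^k(S-\pi S)$ has norm at most $C$ and solves the Poisson equation $h-Ph=S-\pi S$. Therefore
$$G=\sum_{k=H+1}^{H+m}\big(h(z_k)-Ph(z_{k-1})\big)+Ph(z_H)-Ph(z_{H+m}).$$
The sum consists of bounded martingale differences, so Lemma B.1 gives $\|G\|_{L^4}\le C\sqrt m$.

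*Step 2: Variance at stationarity.*

By reversibility and the spectral theorem, there is a positive measure $\chi$ on $[-1,1]$, of total mass $\mathrm{Var}_\pi f$, such that $\pi(fP^kf)=\int x^k\,\chi(dx)$. These moments are at most $8K^2\rho^k$ in absolute value. Letting $k\to\infty$ through even integers shows that $\chi$ is supported on $[-\rho,\rho]$.

For $|x|\le\rho$, the Fourier series of the Poisson kernel gives
$$\begin{aligned}\sum_{j,k=1}^mx^{|j-k|}&=\frac1{2\pi}\int_0^{2\pi}\Big|\sum_{j=1}^me^{\mathrm iju}\Big|^2\frac{1-x^2}{1-2x\cos u+x^2}\,du\\&\ge m\,\frac{1-|x|}{1+|x|}\ge\frac m{4t_{\rm mix}}.\end{aligned}$$
Integrating against $\chi$ shows that a stationary chain satisfies
$$\mathbb E(y^\top G)^2\ge\frac m{4t_{\rm mix}}\mathrm{Var}_\pi f.$$

*Step 3: Arbitrary initial state.*

For $j\le k$, we have $\mathbb E[f(z_j)f(z_k)]=P^jg(z_0)$, where $g=fP^{k-j}f$ satisfies $\operatorname{osc}g\le16K^2\rho^{k-j}$. By (21), this expectation differs from its stationary value by at most $32K^2\rho^k$.

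Summing over all pairs of retained indices bounds the total difference by
$$64K^2\rho^H\sum_{l\ge1}l\rho^l\le C/n.$$
Subtracting the squared mean, which is at most $C/n$ by Step 1, gives
$$\mathrm{Var}(y^\top G)\ge\frac m{4t_{\rm mix}}\mathrm{Var}_\pi f-\frac Cn.$$

*Step 4: Combine the chains.*

We have $e_{t+1}=\mu\sum_{i=1}^nG_i$, where the $G_i$ are independent. Step 1 gives $\|\mathbb Ee_{t+1}\|\le C\mu$. Together with Lemma B.1, it also gives
$$\|e_{t+1}-\mathbb Ee_{t+1}\|_{L^4}^2\le C\mu^2nm=C\mu.$$
These two bounds prove the fourth-moment claim. Finally, Step 3 gives
$$\mathrm{Var}(y^\top e_{t+1})=\mu^2\sum_i\mathrm{Var}(y^\top G_i)\ge\frac\mu{4t_{\rm mix}}\,y^\top\Sigma(\theta_t)y-C\mu^2.\qquad∎$$

## Appendix E. Proof of Theorem 5.1

### E.1 The Posterior

We write $\theta^{(j)}$ for the $j$th coordinate of $\theta$. Define
$$c_j=\frac2a\cosh\theta^{(j)},\qquad Z_{d+1}=1,\qquad Z_j=1+c_jZ_{j+1}.$$
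The sum in (10) equals $\sum_{k=0}^d\prod_{j\le k}c_j=Z_1$.

Under the posterior, $k(z)=k$ has probability $\prod_{j\le k}c_j/Z_1$. Given $k(z)$, the nonzero coordinates are independent signs with means $\tanh\theta^{(j)}$. Let $p_j$ be the posterior probability that $k(z)\ge j$. Since $S(z)=z$ and $\hat\theta(s)=as$,
$$p_0=1,\qquad p_j=p_{j-1}(1-1/Z_j),\qquad\bar s^{(j)}=p_j\tanh\theta^{(j)},\qquad M(\theta)=a\bar s.\tag{22}$$
Also, $\nabla\ell=\bar s-\theta/a$ and $\nabla^2\ell=\mathrm{Cov}(z)-\mathrm{Id}/a$.

### E.2 Proof of Part 1

Let $\theta$ be a $(2^{-10},2^{-10})$-SOSP. The diagonal entries of the Hessian give
$$p_j(1-p_j)\le p_j-(\bar s^{(j)})^2\le\frac1{256}+\frac1{1024}<0.005.\tag{23}$$
Suppose $p_{j-1}>0.99$. Since $Z_j\ge1+2/a$, equation (22) gives $p_j\ge0.99\cdot2/258>0.007$. On $[0.007,0.99]$ we have $p(1-p)>0.005$, so (23) forces $p_j>0.99$. By induction,
$$p_j>0.99\qquad\text{for all }j.\tag{24}$$
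Now (23) gives $|\bar s^{(j)}|>0.99$, and the bound on the gradient gives $|\theta^{(j)}|\ge256(0.99-2^{-10})>250$.

The function $\ell$ is even in each coordinate. We may therefore assume that $\theta$ lies in the convex set $\mathcal O=[250,\infty)^d$. A global maximizer exists because $\ell\to-\infty$ at infinity. It is an SOSP, so by the same argument $\mathcal O$ contains a global maximizer.

On $\mathcal O$, every $c_j$ exceeds $e^{240}$, so $k(z)=d-l$ has posterior probability at most $e^{-240l}$. The conditional means of $z$ given $k(z)=d-l$ and given $k(z)=d$ are at squared distance at most $l$. The law of total covariance then gives
$$\|\mathrm{Cov}(z)\|\le\operatorname{sech}^2(250)+\sum_{l\ge1}le^{-240l}<\frac1{2a}.$$
Thus $\ell$ is $1/(2a)$-strongly concave on $\mathcal O$, and $\ell^*-\ell(\theta)\le a\|\nabla\ell(\theta)\|^2\le256\,\epsilon^2$. ∎

### E.3 Proof of Part 2

Suppose $|\theta^{(l)}|\le1$ for all $l\ge j$. For these $l$ we have $c_l\le4/a$, so $Z_l\le(1-4/a)^{-1}$ and $1-1/Z_l\le4/a$. By (22), $p_j\le4/a$, and $p_l\le16/a^2$ for $l>j$. Consequently,
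$$|M(\theta)^{(j)}|\le4|\theta^{(j)}|,\qquad|M(\theta)^{(l)}|\le\tfrac1{16}|\theta^{(l)}|\quad(l>j).\tag{25}$$

Let $t_j$ be the first time, possibly infinite, at which the exact EM iterate satisfies $\max_{l\ge j}|\theta_t^{(l)}|>1$. Then $1\le t_1\le\dots\le t_d$.

By (25), every coordinate $l>j$ shrinks by a factor of at least $16$ at each step before $t_j$. By (25) with $j+1$ in place of $j$, it grows by a factor of at most $4$ at each step before $t_{j+1}$. If $t_{j+1}$ is finite, it follows that
$$1<16^{-t_j}\,4^{t_{j+1}-t_j},$$
so $t_{j+1}>3t_j$. Hence $t_d\ge3^{d-1}$, and $|\theta_t^{(d)}|\le1$ for all $t<3^{d-1}$.

It remains to bound the likelihood at such points. Let $\ell_{d-1}$ be the function (10) in dimension $d-1$, with maximum $\ell^*_{d-1}$. Let $\theta'$ consist of the first $d-1$ coordinates of $\theta$, and let $p'$ be the posterior probability of full support in the smaller model at $\theta'$. Then
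$$\ell(\theta)=\ell_{d-1}(\theta')+\log(1+p'c_d)-\frac{(\theta^{(d)})^2}{2a}.$$
If $|\theta^{(d)}|\le1$, this is at most $\ell_{d-1}^*+4/a$.

On the other hand, take $\theta'$ to maximize $\ell_{d-1}$ and set $\theta^{(d)}=a$. Then $p'>0.99$ by (24) in dimension $d-1$, and $c_d\ge e^a/a$. Therefore
$$\ell^*\ge\ell_{d-1}^*+\frac a2-\log\frac a{0.99}>\ell_{d-1}^*+122.$$
The gap thus exceeds $100$. ∎

### E.4 Proof of Part 3

Assumption 3.1 holds with $\mathcal S=[-1,1]^d$, $\Theta=[-2a,2a]^d$ and $K=512\sqrt d$. Apply Theorem 3.5 with $\eta=0$, $\omega=2^{-10}$ and gradient tolerance $\min\{2^{-10},\sqrt{\epsilon/256}\}$.

Since $C$ is polynomial in $K$, the right side of (9) is at most $\delta$ for some $m=T=\mathrm{poly}(d,1/\epsilon,1/\delta)$. Part 1 then gives $\ell^*-\ell(\theta_U)\le\epsilon$ with probability at least $1-\delta$. ∎
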